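\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{The Optimal Rate of Convergence of the Power-of-$d$-Choices with Decreasing-Hazard-Rate Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the power-of-$d$-choices approaches its mean-field limit in steady state when the service times have a decreasing hazard rate and a finite mean. The system has $M$ FIFO servers, a fixed load $\lambda<1$, and a fixed number $d\geq 2$ of samples per job, drawn with replacement. Convergence was known for this class of service times, but without a rate. We prove that, for each fixed $k$, the fraction of servers with at least $k$ jobs has mean-square error $\Theta(1/M)$, bias $O(1/M)$, and sub-Gaussian tails on the scale $M^{-1/2}$. The constants do not depend on the service-time distribution, which may have infinite variance. The mean-square error summed over all $k$ is $\Theta(1/M)$ if and only if the variance is finite.
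\end{abstract}

\section{Introduction}
Under the power-of-$d$-choices, a job inspects $d$ of the $M$ servers at random and joins the one with the fewest jobs. The algorithm is usually evaluated through its mean-field limit \cite{Mit,VDK}, so it is important to know how accurate this limit is for a finite system. For exponential service times and $d=2$, Ying \cite{Ying} bounded the stationary mean-square error by $O((\log M)^3(\log\log M)^2/M)$, applying the Stein's method of \cite{YingFinite} to a truncated mean-field model. The exponential case is now well understood. A mean-square bound of order $1/M$ for sampling without replacement is contained in the work of Graham \cite{Graham}. The bias is of order $1/M$ \cite{LM,Gast}, and Stein's method has been extended to heavy traffic \cite{HLY} and to heterogeneous models \cite{YingHet}.

Job sizes in computing systems are often far more variable than exponential ones. They are commonly modeled by distributions with a decreasing hazard rate (DHR), such as the hyperexponential and Pareto (Lomax) distributions, and the Weibull and gamma distributions with shape at most one. Bramson, Lu and Prabhakar \cite{BLP} proved that, for FIFO servers and DHR service times, the stationary distribution converges to its mean-field limit at every load below one. They also showed that heavy tails can destroy the doubly exponential decay of the limit \cite{BLPtail}. The mean-field dynamics for general service times and their invariant states are studied in \cite{AR,AgR}, and global attraction for hyperexponential service times in \cite{VH}. To our knowledge, no steady-state rate valid at all loads has been proved for this model with unbounded buffers and non-exponential service times.

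The approach of \cite{Ying,YingFinite,Gast} integrates perturbations of the mean-field trajectory over time, and relies on exponential stability. With heavy tails this property is lost. Let $\bar G$ be the survival function of the service time. In a system started empty, no job has been in service for longer than $t$ at time $t$. In equilibrium, a fraction $\lambda\int_t^\infty\bar G$ of the servers hold such a job. When the variance is infinite, the total variation distance to equilibrium is therefore not even integrable in $t$.

This paper shows that slow relaxation does not slow down the convergence in $M$. Fix $d\geq2$ and $\lambda<1$, and assume FIFO service, sampling with replacement and DHR service times of mean one. Let $S_k$ be the stationary fraction of servers with at least $k$ jobs, and let $s_k^*$ be its mean-field value. Theorem \ref{thm:level} gives
$$P(|S_k-s_k^*|>u)\leq Ce^{-cMu^2},\qquad \frac cM\leq E(S_k-s_k^*)^2\leq\frac CM,\qquad |ES_k-s_k^*|\leq\frac CM,$$
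where $c$ and $C$ depend only on $d$, $\lambda$ and $k$. The same constants thus work for the whole DHR class. Theorem \ref{thm:sum} treats the error criterion of \cite{Ying}: the sum $\sum_k E(S_k-s_k^*)^2$ is $\Theta(1/M)$ when the service time has finite variance, and is infinite otherwise.

The proof uses no estimate on the mean-field dynamics. We place the system between two auxiliary systems, obtained by clipping its arrival rates at those of perturbed mean-field equilibria. Each auxiliary system is also comparable with $M$ \emph{independent} queues. The traffic added or removed by clipping is then bounded by the sampling error of independent variables, whatever the service-time distribution is. Work conservation turns this into a bound at level one, and a balance equation carries the bound from each level to the next.

Several ingredients come from earlier work. The monotonicity of DHR systems is from \cite{BLP}, and the backward construction is that of Loynes \cite{Loynes}. Comparison with independent copies is classical \cite{Sznitman}, as is the principle that monotonicity and conservation give $L^1$ estimates \cite{CT}. Level-by-level recursions for a queue with deterministic state-dependent arrival rates appear in \cite{Kerner,AgR}.

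\section{The power-of-$d$-choices and its mean-field limit}\label{sec:model}
Jobs arrive as a Poisson process of rate $\lambda M$, with $0<\lambda<1$. Each job samples $d\geq2$ servers uniformly with replacement and joins a shortest sampled queue, with ties broken at random. Service is FIFO. Service times are i.i.d.\ copies of a variable $\sigma$ with
$$E\sigma=1,\qquad \bar G(a):=P(\sigma>a)=\exp\Big(-\int_0^ah\Big),$$
where $h:(0,\infty)\to(0,\infty)$ is nonincreasing and integrable near zero. These assumptions hold throughout the paper. The residual service time $\sigma_a$ at age $a$ has survival function $\bar G(a+\cdot)/\bar G(a)$, which is nondecreasing in $a$. Hence $m(a):=E\sigma_a$ is nondecreasing, $m(0)=1$, and
$$r:=\int_0^\infty m\bar G=\tfrac12E\sigma^2\in[1,\infty].$$

The state of server $i$ is $(Q_i,A_i)$, its number of jobs and the age of its current service. An idle server has state $(0,0)$. States $(q,a)$ are ordered coordinatewise.

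A \emph{tail sequence} is a nonincreasing nonnegative sequence $s=(s_k)_{k\geq0}$ with $s_0=1$. It is \emph{proper} if $s_k\to0$. Put $S_k=M^{-1}\sum_i\one\{Q_i\geq k\}$. A server with $k$ jobs receives arrivals at rate $\beta_k(S)$, where
$$\beta_k(s)=\lambda\sum_{j=0}^{d-1}s_k^js_{k+1}^{d-1-j}.$$
This rate is nondecreasing in $s$ and nonincreasing in $k$. With $\ell=d^2$, we have
\begin{equation}\label{eq:beta}
\beta_k(s)\leq ds_k,\qquad |\beta_k(s)-\beta_k(s')|\leq\ell\max_{j\in\{k,k+1\}}|s_j-s_j'|,\qquad \sum_{j\geq k}\beta_j(s)(s_j-s_{j+1})=\lambda s_k^d,
\end{equation}
the last identity holding for proper $s$. The \emph{mean-field limit} is a proper tail sequence $s^*$ such that a single FIFO queue, with arrival rate $\beta_k(s^*)$ when it holds $k$ jobs, has stationary tail $s^*$. Its existence and uniqueness are recovered in Lemma \ref{lem:fixed} and Corollary \ref{cor:fixed}.

We will also use other arrival rates. A \emph{rule} is a uniformly bounded family $B=(B_k)_{k\geq0}$ of nonnegative functions of the tail sequence, each nondecreasing and $\ell$-Lipschitz in the supremum norm. Under rule $B$, each server with $k$ jobs receives arrivals at rate $B_k(S)$. The actual system has rule $\beta$. A \emph{constant} rule, one that does not depend on $S$, gives $M$ independent queues.

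All systems are built on one probability space. Each server has an arrival clock and a departure clock, and all clocks are independent unit-rate Poisson processes on $\mathbb R\times(0,\infty)$. An arrival point $(t,u)$ adds a job if $u<B_{Q_i}(S)$. A departure point $(t,u)$ completes the current service if the server is busy and $u<h(A_i)$.

\begin{lemma}\label{lem:order}
(i) If $B'\leq B''$ and the two systems use the same clocks, then the relation $(Q_i',A_i')\leq(Q_i'',A_i'')$ for all $i$ is preserved in time.

(ii) If $B'\leq(B''-\ell/M)^+$ and the two systems use the same clocks at servers $2,\ldots,M$, then the same relation for all $i\geq2$ is preserved in time.
\end{lemma}
\begin{proof}
Consider one of the servers in question. The order persists between jumps. If the upper server completes a service and the lower one is busy, then the lower one also completes, because $h(A_i')\geq h(A_i'')$. After a completion at the upper server both ages are zero, so the order persists. A completion at the lower server alone also preserves it.

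An arrival can break the order only if $Q_i'=Q_i''=k$ and $B_k'(S')>B_k''(S'')$. In case (i) this is impossible because $S'\leq S''$. In case (ii) we have $S'\leq S''+1/M$, so $B_k''(S')\leq B_k''(S'\vee S'')\leq B_k''(S'')+\ell/M$, and it is again impossible.
\end{proof}

\begin{lemma}\label{lem:stable}
Under any rule, the time-zero state of the system started empty at time $-n$ increases to a limit as $n\to\infty$. The limiting ages satisfy $A_i\leq\hat A_i$, where $\hat A_i$ has density $\bar G$ and depends only on the departure clock of server $i$.

Either all limiting queue lengths are infinite almost surely, or the rule is \emph{stable}: the empty state is positive recurrent and the limit has the stationary distribution. The rule is stable if $B_k\leq\beta_k+\tau+c_k$ for constants $\tau<1-\lambda$ and $c_k\to0$.
\end{lemma}
\begin{proof}
The empty state is the smallest state, so Lemma \ref{lem:order} gives monotonicity in $n$. The proof of that lemma also compares server $i$ with a server that has an infinite backlog and the same departure clock. The time-zero age at the latter server increases with $n$. By the renewal theorem, its limit $\hat A_i$ has density $\bar G$.

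Only finitely many jobs can arrive during $[-1,0]$, so the event $\{Q_i=\infty\}$ is contained in its own time shift. By ergodicity of the clocks it has probability zero or one, and by symmetry this probability does not depend on $i$.

Suppose it is zero. Then for some $n_0$, at any given time, the system started empty has all queue lengths and ages at most $n_0$ with probability at least $1/2$. Since $h>0$, it empties from such a state within one time unit with probability bounded below. The probability of being empty thus stays bounded away from zero. The process regenerates at the empty state, where the holding time is exponential (or infinite, which is a trivial case). So the mean cycle length is finite and the law converges to the stationary distribution.

Suppose it is one. Starting empty, $Q_1(t)\to\infty$ in probability, so the expected busy fraction of $[0,t]$ tends to one. The expected busy time is at most the expected number of arrivals, since $E\sigma=1$. Under the stated bound on $B$, symmetry and (\ref{eq:beta}) show that the expected arrival rate is at most $\lambda+\tau+Ec_{Q_1(t)}\to\lambda+\tau<1$. This is a contradiction.
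\end{proof}

From now on, each stable system is taken in the stationary state given by Lemma \ref{lem:stable}. The comparisons of Lemma \ref{lem:order} pass to these states. For the actual system this is the unique stationary distribution \cite{Bramson}. The next lemma constructs mean-field limits with slightly more or slightly less traffic.

\begin{lemma}\label{lem:fixed}
For each real $\theta<1-\lambda$ there is a proper tail sequence $s^\theta$ such that the constant rule
$$b_k^\theta=(\beta_k(s^\theta)+\theta)^+$$
is stable, and its single-server stationary law $p^\theta$ has tail $s^\theta$. Both $s^\theta$ and $b^\theta$ are nondecreasing in $\theta$, and $s^0$ is the smallest mean-field limit.
\end{lemma}
\begin{proof}
For proper $s$, the constant rule $(\beta_k(s)+\theta)^+$ is stable by Lemma \ref{lem:stable}. Let $\Psi_\theta(s)$ be its stationary tail, which is nondecreasing in $s$ and $\theta$. Starting from $s^{(0)}=(1,0,0,\ldots)$, the iterates $s^{(n+1)}=\Psi_\theta(s^{(n)})$ increase to a tail sequence $s^\theta$. The busy probability of a stable queue equals its mean arrival rate, so
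$$s_1^{(n+1)}\leq\sum_{k\geq0}\big(\beta_k(s^{(n+1)})+\theta^+\big)\big(s_k^{(n+1)}-s_{k+1}^{(n+1)}\big)=\lambda+\theta^+<1.$$
The rules of the iteration increase to $b^\theta$. On a finite time interval only finitely many arrival points matter, so the paths started empty eventually coincide with the path under $b^\theta$. The monotone limits in $n$ and $t$ commute. Hence $P(Q_1(t)\geq k)\to s_k^\theta$ under $b^\theta$. Since $s_1^\theta<1$, the dichotomy of Lemma \ref{lem:stable} shows that $b^\theta$ is stable, and $s^\theta$ is its stationary tail. The remaining claims follow from the monotonicity of $\Psi_\theta$.
\end{proof}

We write $s^*=s^0$, $b^*=b^0$ and $p^*=p^0$, and set
$$\underline s_k=\lambda^{(d^k-1)/(d-1)},\qquad \tau_0=(1-\lambda)/2.$$

\section{A comparison method for the rate of convergence}\label{sec:main}
It is convenient to treat finite systems and mean-field limits together. An \emph{equilibrium} $(\mu,B)$ is either the empirical measure of the server states in a stable system, together with its current arrival rates, or a deterministic pair $(p^\theta,b^\theta)$. For a function $\psi$ of the age, define
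$$\mu_k(\psi)=\ip\mu{\one\{q=k\}\psi(a)},\qquad S_k(\psi)=\ip\mu{\one\{q\geq k\}\psi(a)},\qquad S_k=S_k(1).$$
For $\mu=p^\theta$ these are written $p_k^\theta(\psi)$ and $s_k^\theta(\psi)$. Let $\cC$ be the class of nondecreasing functions $\psi:[0,\infty)\to[0,1]$, and let $w(q,a)=q+m(a)$. The \emph{defect} and the \emph{weighted defect} of an equilibrium are
$$\varepsilon=E\ip\mu{|B_q-\beta_q(S)|},\qquad \varepsilon_w=E\ip\mu{|B_q-\beta_q(S)|\,w}\geq\varepsilon.$$
They vanish for the actual system and for $(p^*,b^*)$.

Two equilibria $(\mu',B')$ and $(\mu'',B'')$ are \emph{ordered} if, almost surely, $\ip{\mu'}f\leq\ip{\mu''}f$ for all nondecreasing $f\geq0$. We then put $D_k=S_k''-S_k'$ and $\Delta_k=ED_k$. Section \ref{sec:prop} shows that ordered equilibria with small defects are close. Specifically, Lemma \ref{lem:level} gives, for $k\geq1$, $\psi\in\cC$ and $0<\alpha\leq1$,
\begin{equation}\label{eq:level}
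E[S_k''(\psi)-S_k'(\psi)]\leq C(d,\lambda,k,\alpha)\big(\varepsilon'+\varepsilon''+P(S_k''<\alpha)\big),
\end{equation}
and Corollary \ref{cor:fixed} gives, for $0<\theta\leq\tau_0$,
\begin{equation}\label{eq:fixed}
s_k^*\geq\underline s_k,\qquad s_k^\theta(\psi)-s_k^{-\theta}(\psi)\leq C(d,\lambda,k)\,\theta.
\end{equation}
Section \ref{sec:prop} uses none of the results of the present section. Until Theorem \ref{thm:level} is proved, $c$ and $C$ are positive constants that depend only on $d$, $\lambda$ and the level $k$. They may change from line to line.

For $0<\theta\leq\tau_0$ and $0\leq\tau\leq\tau_0$, define the clipped rules
\begin{equation}\label{eq:clip}
L_k=\big(\min\{\beta_k,b_k^\theta\}-\tau\big)^+,\qquad U_k=\max\{\beta_k,b_k^{-\theta}\}+\tau.
\end{equation}
Both are at most $\beta_k+\tau_0+ds_k^*$, so they are stable. The shift $\tau$ will be needed only in Lemma \ref{lem:l1}. Let $S^L$ and $S^U$ be the empirical tails under these rules, and let $I^\theta$ be the empirical tail of the independent queues with rule $b^\theta$. By Lemma \ref{lem:order},
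$$S^L\leq S\leq S^U,\qquad S^L\leq I^\theta,\qquad I^{-\theta}\leq S^U,$$
where $S$ now refers to the actual system. Consequently,
\begin{equation}\label{eq:sandwich}
I^{-\theta}-(S^U-S^L)\leq S\leq I^\theta+(S^U-S^L).
\end{equation}
The comparisons hold server by server, so (\ref{eq:sandwich}) also holds when all tails are weighted by $\psi\in\cC$.

\begin{lemma}\label{lem:gap}
For each $k\geq1$ there is $\theta_k\in(0,\tau_0]$, depending only on $d,\lambda,k$, such that for $0<\theta\leq\theta_k$, $0\leq\tau\leq\tau_0$ and $\psi\in\cC$,
$$E[S_k^U(\psi)-S_k^L(\psi)]\leq C\big(\tau+M^{-1/2}e^{-cM\theta^2}\big).$$
\end{lemma}
\begin{proof}
Put $\xi^\pm=I^{\pm\theta}-s^{\pm\theta}$, $\eta=\max\{\|\xi^+\|_\infty,\|\xi^-\|_\infty\}$ and $\zeta=(\ell\eta-\theta)^+$. For every $j$,
$$\beta_j(S^L)\leq\beta_j(I^\theta)\leq\beta_j(s^\theta)+\ell\eta=b_j^\theta+\ell\eta-\theta.$$
Similarly, $(b_j^{-\theta}-\beta_j(S^U))^+\leq(\beta_j(s^{-\theta})-\beta_j(I^{-\theta})-\theta)^+\leq\zeta_j$, where
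$$\zeta_j:=\big(\ell\max\{|\xi_j^-|,|\xi_{j+1}^-|\}-\theta\big)^+\leq\zeta.$$
Therefore
\begin{equation}\label{eq:defect}
|L_j(S^L)-\beta_j(S^L)|\leq\tau+\zeta,\qquad |U_j(S^U)-\beta_j(S^U)|\leq\tau+\zeta_j.
\end{equation}
Each of $I^{\pm\theta}$ is the empirical tail of $M$ i.i.d.\ variables. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $P(\|\xi^\pm\|_\infty>u)\leq2e^{-2Mu^2}$. It follows that
\begin{equation}\label{eq:dkw}
P(\zeta>0)\leq4e^{-2M\theta^2/\ell^2},\qquad E\zeta\leq3\ell M^{-1/2}e^{-2M\theta^2/\ell^2}.
\end{equation}
By (\ref{eq:fixed}), we can choose $\theta_k$ so that $s_k^{-\theta}\geq\underline s_k/2$ for $\theta\leq\theta_k$. Then
$$P(S_k^U<\underline s_k/4)\leq P(I_k^{-\theta}<\underline s_k/4)\leq e^{-cM}$$
by Hoeffding's inequality. Now apply (\ref{eq:level}) with $\alpha=\underline s_k/4$. Both defects are at most $\tau+E\zeta$, and the term $e^{-cM}$ is absorbed because $\theta\leq1$.
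\end{proof}

\begin{lemma}\label{lem:conc}
In the actual system, for $k\geq1$, $\psi\in\cC$ and $u>0$,
$$P\big(|S_k(\psi)-s_k^*(\psi)|>u\big)\leq Ce^{-cMu^2}.$$
\end{lemma}
\begin{proof}
Take $\tau=0$ and $\theta\leq\theta_k$. By (\ref{eq:fixed}), the means of $I_k^{\pm\theta}(\psi)$ are within $C_1\theta$ of $s_k^*(\psi)$ for some $C_1=C_1(d,\lambda,k)$. In (\ref{eq:sandwich}), apply Hoeffding's inequality to $I_k^{\pm\theta}(\psi)$ and Markov's inequality to the gap. This gives
$$P\big(|S_k(\psi)-s_k^*(\psi)|>(C_1+2)\theta\big)\leq2e^{-2M\theta^2}+\frac C{\theta\sqrt M}e^{-cM\theta^2}.$$
The claim follows for $u=(C_1+2)\theta$ when $\theta\geq M^{-1/2}$, and it is trivial for smaller $\theta$ after increasing $C$. The deviation never exceeds one, so the range $u>(C_1+2)\theta_k$ is covered by decreasing $c$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:level}
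Fix $d\geq2$, $\lambda\in(0,1)$ and $k\geq1$. There are $c,C>0$, depending only on $d,\lambda,k$, such that for every $M\geq1$ and every DHR service-time distribution of mean one, the stationary system of Section \ref{sec:model} satisfies
\begin{gather}
P(|S_k-s_k^*|>u)\leq Ce^{-cMu^2}\quad\text{for all }u>0,\label{eq:t1}\\
\frac cM\leq E(S_k-s_k^*)^2\leq\frac CM,\label{eq:t2}\\
|P(Q_1\geq k)-s_k^*|\leq\frac CM.\label{eq:t3}
\end{gather}
\end{theorem}
\begin{proof}
Lemma \ref{lem:conc} gives (\ref{eq:t1}), and integration gives the upper bound in (\ref{eq:t2}).

For the lower bound, Lemma \ref{lem:order} shows that adding an arrival point can only increase later queue lengths, and adding a departure point can only decrease them. By the Harris--FKG inequality \cite[Theorem 20.4]{LP}, bounded functions of a Poisson process with this common monotonicity have nonnegative covariance. Apply this to the indicators $\one\{Q_i\geq k\}$ in the system started at time $-n$, and let $n\to\infty$. Since $\underline s_k\leq ES_k\leq\lambda$ by Corollary \ref{cor:fixed},
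$$\operatorname{Var}(S_k)\geq\frac{ES_k(1-ES_k)}M\geq\frac{(1-\lambda)\underline s_k}M.$$

To prove (\ref{eq:t3}), call the difference between the expectation of a variable and its mean-field value its \emph{bias}. By Lemma \ref{lem:conc}, each of the bounded variables $S_j$ and $\mu_j(\psi)$, $\psi\in\cC$, has mean-square error $O(1/M)$. Here $\mu_0(\psi)=\psi(0)(1-S_1)$. By Taylor's formula, the bias of a fixed polynomial in these variables equals the bias of its linearization, up to $O(1/M)$.

We show by induction on $k$ that $\mu_j(\psi)$ has bias $O(1/M)$ for all $j<k$, uniformly in $\psi\in\cC$ and in $\bar G$. Taking $\psi=1$ then gives the same for $S_1,\ldots,S_k$, which proves (\ref{eq:t3}). The case $k=1$ holds because $ES_1=s_1^*=\lambda$.

Assume the claim for $k$, and let $\delta$ be the bias of $S_{k+1}$. We use the balance equations of Lemma \ref{lem:balance} with $z=b_k^*\in[\lambda\underline s_k^{d-1},d]$. Subtract equation (\ref{eq:chi}) for $(p^*,b^*)$ from the same equation for the actual system, where $F_k=\lambda E(S_k^d-S_{k+1}^d)$. The right sides differ by $O(1/M)$, by the induction hypothesis. On the left side, the unknown bias of $\mu_k(\chi)$ has coefficient $z-b_k^*=0$. We obtain
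$$-\Big(\chi(0)\lambda d(s_{k+1}^*)^{d-1}+p_k^*(\chi)\frac{\partial\beta_k}{\partial s_{k+1}}(s^*)\Big)\delta=O(1/M).$$
Both terms in the bracket are nonnegative, and the first is at least $e^{-d}\lambda\underline s_{k+1}^{d-1}$. Thus $\delta=O(1/M)$.

Now make the same subtraction in (\ref{eq:resolvent}), noting that $zg\in\cC$ when $\psi\in\cC$. The bias of $\mu_k(g)$ again has coefficient zero. Every other bias on the right side is now known to be $O(1/M)$. Hence $\mu_k(\psi)$ has bias $O(1/M)$, which completes the induction.
\end{proof}

The order in (\ref{eq:t3}) is attained for exponential service times and $k=2$ \cite[Lemma 3.2]{LM}.

We turn to the sum over all levels. Assume $r<\infty$, and let the constants depend on $d$, $\lambda$ and $\bar G$. Lemma \ref{lem:sum} provides constants $T$, $K$ and $\gamma$, with $s_K^*\leq\gamma/2$, such that ordered equilibria with $E\ip{\mu''}w<\infty$ satisfy
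\begin{equation}\label{eq:sum}
\sum_{k\geq1}\Delta_k\leq C\Big(\varepsilon_w'+\varepsilon_w''+\sum_{k\leq K}\Delta_k+\sum_{k\geq K}E[S_k';S_K'>\gamma]\Big)+\frac1{2\rho}E\big[\|D\|_\infty\ip{\mu'}{m_T}\big].
\end{equation}
Here $m_T(a)=m(a)\one\{a>T\}$ and $\rho=\int m_T\bar G$. The last term is the difficult one, because $m_T(A_1)$ may have no moment beyond the first. We handle it by resampling the clocks of one server. Let $\theta_0=\min_{1\leq k\leq K}\theta_k$.

\begin{lemma}\label{lem:l1}
If $r<\infty$, $0<\theta\leq\theta_0$ and $\tau=0$, then
$$E\|S^U-S^L\|_1\leq C\big(M^{-1/2}e^{-cM\theta^2}+M^{-1}\big).$$
\end{lemma}
\begin{proof}
For $0\leq j\leq J:=\lfloor\tau_0M/\ell\rfloor$, let $y_j=E\|S^U-S^L\|_1$ for the rules (\ref{eq:clip}) with $\tau=j\ell/M$. Lemma \ref{lem:tail}(ii) gives $E\ip\mu w\leq C$ for all these systems and for $p^\theta$. In particular $y_j\leq C$. Fix $j<J$, write
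$$\kappa_j=M^{-1/2}e^{-cM\theta^2}+(j+1)/M,$$
and apply (\ref{eq:sum}) to the $j$th pair. We bound its terms in turn.

\emph{Weighted defects.} Replacing the clocks of server 1 by independent copies changes $\zeta$ by at most $\ell/M$. So any nonnegative function $W$ of the original clocks of server 1 satisfies
\begin{equation}\label{eq:resample}
E[\zeta W]\leq(E\zeta+\ell/M)\,EW.
\end{equation}
The lower system is dominated by the independent queues with rule $b^\theta$. Let $W$ be the value of $w$ at the first of these queues. Symmetry, (\ref{eq:defect}), (\ref{eq:dkw}) and (\ref{eq:resample}) give $\varepsilon_w'\leq E[(\tau+\zeta)W]\leq C\kappa_j$. For the upper system, (\ref{eq:defect}) gives
$$\varepsilon_w''\leq C\tau+E[\zeta\, m(\hat A_1)]+\sum_{q\geq1}qE\zeta_q.$$
The second term is at most $C\kappa_j$ by (\ref{eq:resample}). Since $E(\xi_q^-)^2\leq s_q^*/M$, the Cauchy--Schwarz inequality gives
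$$E\zeta_q\leq2\ell\sqrt{s_q^*/M}\,\sqrt{P(\zeta>0)}.$$
The series $\sum_qq\sqrt{s_q^*}$ converges by Lemma \ref{lem:tail}(i). Hence $\varepsilon_w''\leq C\kappa_j$.

\emph{Low and high levels.} Lemma \ref{lem:gap} gives $\sum_{k\leq K}\Delta_k\leq C\kappa_j$. Since $S^L\leq S$, inequality (\ref{eq:t1}) and Lemma \ref{lem:tail}(iii) give
$$\sum_{k\geq K}E[S_k^L;S_K^L>\gamma]\leq MP(S_K>\gamma)+\sum_{k>M}ES_k\leq C/M.$$

\emph{The last term.} Run the $(j+1)$st pair with the clocks of server 1 replaced by independent copies, and let $\tilde D$ be its gap. By Lemma \ref{lem:order}(ii), this pair encloses the $j$th pair at servers $2,\ldots,M$. Thus $\|D\|_\infty\leq\|\tilde D\|_\infty+1/M$, and $\tilde D$ is independent of $\hat A_1$. By symmetry and Lemma \ref{lem:stable},
$$E\big[\|D\|_\infty\ip{\mu'}{m_T}\big]\leq E\big[\|D\|_\infty m_T(\hat A_1)\big]\leq\rho\,(y_{j+1}+1/M).$$

Together these bounds give $y_j\leq C\kappa_j+y_{j+1}/2$. Therefore $y_0\leq C\sum_{j<J}2^{-j}\kappa_j+2^{-J}y_J$, which proves the lemma.
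\end{proof}

\begin{theorem}\label{thm:sum}
Fix $d\geq2$, $\lambda\in(0,1)$ and a DHR service-time distribution of mean one, and consider the stationary system of Section \ref{sec:model}. If $E\sigma^2<\infty$, there are $c,C>0$ such that for all $M\geq1$,
$$\frac cM\leq E\Big[\sum_{k\geq1}(S_k-s_k^*)^2\Big]\leq\frac CM,\qquad \Big|EQ_1-\sum_{k\geq1}s_k^*\Big|\leq\frac C{\sqrt M}.$$
If $E\sigma^2=\infty$, then $E\sum_{k\geq1}(S_k-s_k^*)^2=\infty$ for every $M$.
\end{theorem}
\begin{proof}
Suppose $E\sigma^2<\infty$. The lower bound follows from (\ref{eq:t2}). We have $E\|I^0-s^*\|_2^2\leq\sum_{k\geq1}s_k^*/M$, so it suffices to bound the second moment of $V=\|S-I^0\|_2$.

Take $\tau=0$ and $\theta\leq\theta_0$, and let $D=S^U-S^L$. Since $I^{-\theta}\leq I^0\leq I^\theta$, inequality (\ref{eq:sandwich}) gives, coordinatewise,
\begin{equation}\label{eq:final}
|S-I^0|\leq D+(I^\theta-I^{-\theta}).
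\end{equation}
Corollary \ref{cor:l1} gives $\|s^\theta-s^{-\theta}\|_1\leq C_2\theta$ for a constant $C_2$. The variable $M(I_k^\theta-I_k^{-\theta})$ is binomial with parameters $M$ and $s_k^\theta-s_k^{-\theta}$. So the $\ell^2$ distance $N$ between $I^\theta-I^{-\theta}$ and its mean satisfies $EN^2\leq C_2\theta/M$, and
$$V\leq C_2\theta+\|D\|_2+N.$$
By Lemma \ref{lem:l1} and the Markov and Chebyshev inequalities,
$$P(V>(C_2+2)\theta)\leq\frac{E\|D\|_1}\theta+\frac{EN^2}{\theta^2}\leq\frac C\theta\big(M^{-1/2}e^{-cM\theta^2}+M^{-1}\big).$$
Multiply by $\theta$ and integrate over $(0,\theta_0]$. With $v_0=(C_2+2)\theta_0$, this gives $E\min\{V,v_0\}^2\leq C/M$. Next take $\theta=\theta_0$. Since $0\leq D_k\leq1$,
$$E\big((V-v_0)^+\big)^2\leq2E\|D\|_1+2EN^2\leq C/M.$$
Hence $EV^2\leq C/M$. Summing (\ref{eq:final}) over the levels with $\theta=\theta_0M^{-1/2}$ and taking expectations gives the bound on $EQ_1$.

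Suppose now that $E\sigma^2=\infty$. Every server receives jobs at rate at least $\lambda M^{1-d}$, because it can be sampled $d$ times. Equations (\ref{eq:age}) and (\ref{eq:little}) then give $\sum_{k\geq1}ES_k\geq\lambda M^{1-d}E\ip\mu m=\infty$. For all large $k$ we have $s_k^*\leq1/(2M)$. Since $S_k$ is a multiple of $1/M$, this implies $(S_k-s_k^*)^2\geq S_k/(4M)$, and the sum diverges.
\end{proof}

\section{Comparison properties of the equilibria}\label{sec:prop}
This section proves the estimates (\ref{eq:level}), (\ref{eq:fixed}) and (\ref{eq:sum}), together with the other facts quoted above. They rest on the following identities. Let $F_k=E[B_k\mu_k(1)]$ be the rate at which a given queue moves from level $k$ to level $k+1$.

\begin{lemma}\label{lem:balance}
Every equilibrium satisfies, for $\psi\geq0$ and $k\geq0$,
\begin{gather}
ES_1=E\ip\mu{B_q},\qquad ES_1(\psi)=ES_1\int_0^\infty\psi\bar G,\label{eq:age}\\
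ES_{k+1}=\sum_{j>k}F_j+E[B_k\mu_k(m)],\label{eq:pk}\\
\sum_{k\geq1}ES_k=E\ip\mu{B_q\,w}.\label{eq:little}
\end{gather}
For $z>0$ and bounded $\psi$, define $\chi(a)=Ee^{-z\sigma_a}$ and
$$g(a)=\int_0^\infty e^{-zt}\,\frac{\bar G(a+t)}{\bar G(a)}\,\psi(a+t)\,dt.$$
Then, for $k\geq1$,
\begin{gather}
E\mu_k(\psi)=E[(z-B_k)\mu_k(g)]+g(0)F_k+E[B_{k-1}\mu_{k-1}(g)],\label{eq:resolvent}\\
\chi(0)F_k+E[(z-B_k)\mu_k(\chi)]=E[B_{k-1}\mu_{k-1}(1-\chi)].\label{eq:chi}
\end{gather}
Moreover $1-\chi\in\cC$, $\chi(0)\geq e^{-z}$, and $zg\in\cC$ whenever $\psi\in\cC$.
\end{lemma}
\begin{proof}
By symmetry, each expectation is a stationary expectation for server 1. It can therefore be computed over one regeneration cycle.

In a cycle, the server starts as many services as it receives jobs. The length of a service is independent of the past at its start, so each service contributes $\int\psi\bar G$ to the expected time integral of $\psi(A_1)\one\{Q_1\geq1\}$. Since $\int\bar G=1$, this proves (\ref{eq:age}).

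In a cycle there are also as many moves from $j+1$ to $j$ as from $j$ to $j+1$. So departures that leave $j$ jobs occur at rate $F_j$. Split the set of times with $Q_1\geq k+1$ into intervals ending at departures. Each interval begins either at a departure that leaves $j>k$ jobs, or at an arrival that finds a state $(k,a)$. The conditional mean lengths are $1$ and $m(a)$ respectively. This proves (\ref{eq:pk}), and summing over $k\geq0$ gives (\ref{eq:little}).

The function $g$ is bounded and locally absolutely continuous, with $g'=(z+h)g-\psi$ almost everywhere. The process $\one\{Q_1=k\}g(A_1)$ has zero total change over a cycle. Hence
$$0=E\mu_k(g'-hg)-E[B_k\mu_k(g)]+E[B_{k-1}\mu_{k-1}(g)]+g(0)F_k.$$
All terms are integrable by (\ref{eq:age}), because $\int h\bar G=1$. This is (\ref{eq:resolvent}). For $\psi\equiv z$ we have $g=1-\chi$, which gives (\ref{eq:chi}). The last assertions follow from the DHR property and Jensen's inequality.
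\end{proof}

\begin{lemma}\label{lem:level}
Ordered equilibria satisfy (\ref{eq:level}).
\end{lemma}
\begin{proof}
By (\ref{eq:age}) and (\ref{eq:beta}), any equilibrium has $|ES_1-\lambda|\leq\varepsilon$. Thus $\Delta_1\leq\varepsilon'+\varepsilon''$.

Let $1\leq j<k$. Take $z=d$ in (\ref{eq:chi}) at level $j$, and replace $B$ by $\beta(S)$. The rate $B_j$ multiplies $\chi(0)-\chi$ and the rate $B_{j-1}$ multiplies $1-\chi$. Both functions lie in $[0,1]$, so
\begin{equation}\label{eq:approx}
\Big|\chi(0)\lambda E(S_j^d-S_{j+1}^d)+E[(d-\beta_j(S))\mu_j(\chi)]-E[\beta_{j-1}(S)\mu_{j-1}(1-\chi)]\Big|\leq\varepsilon.
\end{equation}
The functions
$$\one\{q\geq j\}-\one\{q=j\}\chi(a)\qquad\text{and}\qquad\one\{q\geq j\}+\one\{q=j-1\}(1-\chi(a))$$
are nondecreasing. Therefore
$$\mu_j''(\chi)\leq\mu_j'(\chi)+D_j,\qquad \mu_{j-1}'(1-\chi)\leq\mu_{j-1}''(1-\chi)+D_j.$$
Since $0\leq\beta(S')\leq\beta(S'')\leq d$, we obtain
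\begin{align*}
(d-\beta_j(S''))\mu_j''(\chi)-(d-\beta_j(S'))\mu_j'(\chi)&\leq dD_j,\\
\beta_{j-1}(S')\mu_{j-1}'(1-\chi)-\beta_{j-1}(S'')\mu_{j-1}''(1-\chi)&\leq dD_j.
\end{align*}
Also $(S_j'')^d-(S_j')^d\leq dD_j$. Subtracting the two instances of (\ref{eq:approx}) now gives
$$\lambda e^{-d}E\big[(S_{j+1}'')^d-(S_{j+1}')^d\big]\leq\varepsilon'+\varepsilon''+3d\Delta_j.$$
On $\{S_k''\geq\alpha\}$ the difference of powers is at least $\alpha^{d-1}D_{j+1}$. Hence
$$\Delta_{j+1}\leq\frac{e^d}{\lambda\alpha^{d-1}}\big(\varepsilon'+\varepsilon''+3d\Delta_j\big)+P(S_k''<\alpha).$$
Induction on $j$ proves (\ref{eq:level}) for $\psi=1$.

For general $\psi\in\cC$, the function $\one\{q\geq k\}+\psi-\one\{q\geq k\}\psi$ is nondecreasing. So $S_k''(\psi)-S_k'(\psi)\leq D_k+\ip{\mu''-\mu'}\psi$. By (\ref{eq:age}), the last term has expectation $\Delta_1\int(\psi-\psi(0))\bar G\leq\Delta_1$.
\end{proof}

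\begin{cor}\label{cor:fixed}
Every equilibrium with zero defect satisfies $\underline s_k\leq ES_k\leq\lambda$ for $k\geq1$. The bounds (\ref{eq:fixed}) hold, and the mean-field limit is unique.
\end{cor}
\begin{proof}
With zero defect we have $ES_1=\lambda$. Since $m\geq1$, equation (\ref{eq:pk}) gives
$$ES_{k+1}\geq\sum_{j\geq k}F_j=\lambda ES_k^d\geq\lambda(ES_k)^d.$$
This proves the first claim.

The equilibria $(p^{-\theta},b^{-\theta})$ and $(p^\theta,b^\theta)$ are ordered and have defects at most $\theta$. Since $s_k^\theta\geq\underline s_k$, inequality (\ref{eq:level}) with $\alpha=\underline s_k$ gives (\ref{eq:fixed}). Finally, the queue defined by any mean-field limit satisfies Lemma \ref{lem:balance}, has zero defect and dominates $p^*$. The same inequality shows that its tail is $s^*$.
\end{proof}

In the rest of the section we assume $r<\infty$, and constants may depend on $d$, $\lambda$ and $\bar G$. By (\ref{eq:age}), every equilibrium satisfies
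\begin{equation}\label{eq:m}
E\ip\mu m=1+(r-1)ES_1\leq r.
\end{equation}

\begin{lemma}\label{lem:tail}
Assume $r<\infty$.

(i) The ratio $s_{k+1}^*/s_k^*$ tends to zero as $k\to\infty$.

(ii) Every equilibrium with $B_k\leq\beta_k(S)+\tau_0+ds_k^*$ for all $k$ satisfies $E\ip\mu w\leq C$.

(iii) The actual system satisfies $\sum_{k>M}ES_k\leq C/M$.
\end{lemma}
\begin{proof}
For an equilibrium with zero defect, (\ref{eq:pk}) and (\ref{eq:beta}) give
\begin{equation}\label{eq:decay}
(1-\lambda)ES_{k+1}\leq dE[S_k\mu_k(m)].
\end{equation}
By (\ref{eq:m}), $p_k^*(m)\to0$, which proves (i).

Under the hypothesis of (ii), $\sum_{j>k}F_j\leq(\lambda+\tau_0)ES_{k+1}+ds_{k+1}^*$. So (\ref{eq:pk}) gives
$$\tau_0ES_{k+1}\leq ds_{k+1}^*+(2d+1)E\mu_k(m).$$
Sum over $k$, and use (i) and (\ref{eq:m}).

In (iii) we may assume $\ell/M\leq\tau_0$, by (ii). Let $\tilde S$ be the empirical tail under the rule $\beta+\ell/M$, with the clocks of server 1 replaced by independent copies. Lemma \ref{lem:order}(ii) gives $S_M\leq\tilde S_M+1/M$. Part (ii) and Markov's inequality give $E\tilde S_M\leq C/M$. Summing (\ref{eq:decay}) over $k\geq M$ and using symmetry,
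$$(1-\lambda)\sum_{k>M}ES_k\leq dE[S_M\,m(\hat A_1)]\leq dr\,(E\tilde S_M+1/M)\leq C/M.$$
\end{proof}

\begin{lemma}\label{lem:sum}
Assume $r<\infty$. There are $T,\gamma,C>0$ and $K\geq1$, with $s_K^*\leq\gamma/2$, such that (\ref{eq:sum}) holds for all ordered equilibria with $E\ip{\mu''}w<\infty$.
\end{lemma}
\begin{proof}
By (\ref{eq:beta}), $\ip\mu{q\beta_q(S)}=\lambda\sum_{k\geq1}S_k^d$. So (\ref{eq:little}) gives, for each of the two equilibria,
\begin{equation}\label{eq:total}
\Big|\sum_{k\geq1}E(S_k-\lambda S_k^d)-E\ip\mu{\beta_q(S)m}\Big|\leq\varepsilon_w.
\end{equation}
We compare the terms of the two instances. First, the binomial theorem gives
$$\lambda\big((S_k'')^d-(S_k')^d\big)\leq\lambda D_k+2^dS_k'D_k.$$
Next, write
$$\ip{\mu''}{\beta_q(S'')m}-\ip{\mu'}{\beta_q(S')m}=\ip{\mu''-\mu'}{\beta_q(S'')m}+\ip{\mu'}{(\beta_q(S'')-\beta_q(S'))m}.$$
The function $(d-\beta_q(S''))m(a)$ is nondecreasing in $(q,a)$. So the first term on the right is at most $d\ip{\mu''-\mu'}m$, whose expectation is $d(r-1)\Delta_1$ by (\ref{eq:m}). In the second term, use the Lipschitz bound in (\ref{eq:beta}) and split the ages at $T$. That term is then at most
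$$\ell m(T)\sum_{k\geq1}S_{k-1}'D_k+\ell\|D\|_\infty\ip{\mu'}{m_T}.$$
Put $C_T=2^d+dr+\ell m(T)$. Subtracting the two instances of (\ref{eq:total}) and using $S_0'=1$, we obtain
$$(1-\lambda)\sum_{k\geq1}\Delta_k\leq\varepsilon_w'+\varepsilon_w''+C_T\sum_{k\geq1}E[S_{k-1}'D_k]+\ell E\big[\|D\|_\infty\ip{\mu'}{m_T}\big].$$
Choose $T$ so that $\ell\rho\leq(1-\lambda)/4$. Then set $\gamma=(1-\lambda)/(2C_T)$, and choose $K$ with $s_K^*\leq\gamma/2$. We have
$$\sum_{k\geq1}S_{k-1}'D_k\leq\sum_{k\leq K}D_k+\gamma\sum_{k>K}D_k+\one\{S_K'>\gamma\}\sum_{k\geq K}S_k'.$$
The sum $\sum_k\Delta_k$ is finite, so the middle term can be moved to the left side. Dividing by $(1-\lambda)/2$ gives (\ref{eq:sum}).
\end{proof}

\begin{cor}\label{cor:l1}
If $r<\infty$, then $\|s^\theta-s^{-\theta}\|_1\leq C\theta$ for $0<\theta\leq\tau_0$.
\end{cor}
\begin{proof}
Apply (\ref{eq:sum}) to $(p^{-\theta},b^{-\theta})$ and $(p^\theta,b^\theta)$. The weighted defects are $O(\theta)$ by Lemma \ref{lem:tail}(ii), and the first $K$ gaps are $O(\theta)$ by (\ref{eq:fixed}). The event $\{S_K'>\gamma\}$ is empty. Since $D$ is deterministic, (\ref{eq:age}) bounds the last term by $\frac12\sum_k\Delta_k$.
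\end{proof}

\section{Conclusions}
For FIFO servers with DHR service times, a fixed load below one and sampling with replacement, the power-of-$d$-choices has stationary mean-square error $\Theta(1/M)$ and bias $O(1/M)$ at each fixed queue length, uniformly over the service-time distribution. The total mean-square error is $\Theta(1/M)$ exactly when the service time has finite variance. Monotonicity and work conservation take the place of exponential stability, which is why the argument allows heavy tails.

Several questions remain open. The dependence of the constants on the load was not optimized. The bound $O(M^{-1/2})$ for the mean queue length is not claimed to be sharp. The divergence in Theorem \ref{thm:sum} uses sampling with replacement, and the moment threshold may be different without replacement.

\end{document}
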